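# A Reliability Threshold for the Age of Information in Tandem Networks Whose Relays Lose Data When They Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-hop analyses of the age of information (AoI) usually let a relay keep its data through a breakdown. This paper studies a line of $N$ independent, identical relays that crash at rate $\alpha$, lose their memory, and are then repaired. Each relay keeps its freshest update and forwards it repeatedly. For arbitrary service times and arbitrary repair times of finite mean, we prove that the average age grows either linearly or at least exponentially in $N$, with nothing in between. The phase is decided, up to an absolute constant factor, by $\alpha d$, where $d$ is the average age over one hop. Growth is exponential if $\alpha d>1$ and linear if $\alpha d\le c$, for a very small constant $c$ that depends on no distribution. For exponential service times these limits apply to every protocol, and the transition in the service rate, when it occurs, is discontinuous: the age per hop is finite at the critical rate and infinite below it. If the root mean square repair time exceeds the mean time to failure, the age is at least exponential for every protocol and every link speed.

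## I. Introduction

Remote monitoring often relies on long chains of simple relays, for which a reboot or a power loss empties the memory. Freshness in such systems is measured by the AoI $\Delta(t)=t-u(t)$, where $u(t)$ is the largest timestamp received by time $t$ [1], [2]. A basic design question is how the average AoI (AAoI) grows with the number of unreliable hops.

When no data is erased, the answer is well understood. Preemptive last-generated-first-served forwarding is optimal for exponential service [3], and its AAoI on a line is a sum of one-hop terms [4]. Additivity persists for caches refreshed by renewal processes [5], and rings with renewal updates are treated in [6]. Server breakdowns were analyzed for one queue in [7]. Senthil Kumar, Dadlani and Tabassum [8] brought them to tandems, considering both network-wide and per-node failures. They name packet loss as the reason to study failures, and observe numerically that performance deteriorates with $N$. In their queueing models, however, every packet survives the repair.

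Once a crash destroys data, a store-and-forward packet crosses the line with exponentially small probability. The natural remedy is for each relay to keep a copy, so that it can restore its successor. We determine when this remedy works. Write $\Delta_N$ for the AAoI over $N$ hops, $d=\Delta_1$, and $R$ for the repair time.

1. For general service and repair times, either $Nd\le\Delta_N\le N/\alpha$ for all $N$, or the age is at least exponential in $N$ with high probability (Theorem 1).
2. The second case holds if $\alpha d>1$, and the first if $\alpha d\le c=2^{-47}$. Throughout the linear phase, $\Delta_N$ is within an absolute factor of $Nd$ (Theorem 2). For service times of finite mean, a linear phase exists if and only if $\mathbb E R^2<\infty$ (Corollary 2).
3. For exponential service, no protocol does better, and a finite critical service rate belongs to the linear phase (Theorem 3). For a fixed finite-variance shape of the repair law, $\Delta_N/(Nd)\to1$ uniformly in $N$ as $\alpha d\to0$ (Theorem 4).
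4. For exponential service, network-wide crashes always give exponential age, and so does any fixed bound on the number of copies of an update (Theorem 5).

With exponential service and instantaneous repair, the model is the one-sided contact process in Harris's graphical form [9]. Its phase transition is classical [10]–[12]. We borrow the comparison of edge speeds and the joining of slanted crossings from [11], [12]. Our statement at the critical rate is related to the crossing estimates of [13], and the regime where no link speed helps resembles the immunity region of [14].

Among non-Markovian contact processes, [15] and [16] prove one-dimensional survival with renewal recoveries and Poisson transmissions. The closest work is [17], which allows renewal transmissions. It proves survival in dimension at least two, and leaves dimension one open because successive waits on a link are dependent. We face that dependence on a one-way line, where a second moment turns out to be the exact requirement. Recursions of the form $p\mapsto Cp^2+\text{error}$ are standard [17], [18]. The new step is to apply one to thin tubes whose lengths adapt to the tail of the waiting time. This gives both the exact moment condition and a distribution-free constant.

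## II. System Model and Assumptions

Node $0$ is a reliable source that can produce a fresh sample at any instant. Nodes $1,\dots,N$ are independent relays. A monitor permanently logs every update that node $N$ receives.

**A1 (Failures).** Each relay alternates between exponential up periods of rate $\alpha>0$ and i.i.d. repair periods distributed as $R\ge0$, with $r=\mathbb ER<\infty$. A crash erases its memory.

**A2 (Transfers).** While up, relay $j$ runs transfers from node $j-1$ back to back. Their durations are i.i.d. as $S\in(0,\infty)$ and independent of the failures. A crash of $j$ aborts the current transfer, and a new one starts after the repair. The completion time $t$ of a transfer is a *reception*. Its *read time* $\rho_j(t)$ is either the start of the transfer (non-preemptive service) or $t$ itself. One convention is fixed throughout.

**A3 (Refresh protocol).** A reception delivers a copy of what node $j-1$ held at the read time, provided that $j-1$ has not crashed since. Otherwise it is empty. Each relay stores the freshest update it has received since its last crash.

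*Hop $j$* consists of the up periods, receptions and read times of relay $j$. The hops are i.i.d., and each regenerates at its receptions. We take them stationary, so the AAoI is $\Delta_N=\mathbb E\,\Delta_N(0)$.

Let $G$ be the gap between receptions, $m=\mathbb EG<\infty$, and let $L=t-\rho_j(t)\le G$ be the latency of the reception that ends the gap. Conditioning on the first transfer gives the Laplace–Stieltjes transform
$$G^*(z)=\frac{S^*(z+\alpha)}{1-\frac{\alpha}{z+\alpha}\big(1-S^*(z+\alpha)\big)R^*(z)} .$$
The renewal-reward theorem gives the one-hop age
$$d=\Delta_1=\frac{\mathbb EG^2}{2m}+\mathbb EL. \tag{1}$$
We also need the constant
$$b=\frac{1/\alpha-\alpha\,\mathbb ER^2/2}{1+\alpha r}\in[-\infty,1/\alpha]. \tag{2}$$

Some results hold for an arbitrary *protocol*. This means any causal rule for sampling, storing, sending and discarding updates, with unlimited storage and full knowledge of the network state. Updates move only downstream, each link carries one transfer at a time, both ends must be up during a transfer, and A1 applies.

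**Definition 1.** Let $\kappa_j(t)$ be the first crash of relay $j$ after $t$. A *path* is a sequence $(t_j)$ of receptions of consecutive hops such that
$$t_j\le\rho_{j+1}(t_{j+1}),\qquad t_{j+1}<\kappa_j(t_j). \tag{3}$$
Let $X_N$ be the smallest $t_N$ over paths on hops $1,\dots,N$ with $\rho_1(t_1)\ge0$, or $\infty$ if there is none.

By induction on $N$, the timestamp delivered at a reception $t_N$ is the largest $\rho_1(t_1)$ over paths ending there. Hence $\{\Delta_N(x)\le x\}=\{X_N\le x\}$. By stationarity,
$$\Delta_N(t)\overset{d}{=}X_N. \tag{4}$$

## III. AAoI with General Service and Repair Times

### A. Linear or exponential growth

**Lemma 1.** The limit $a=\lim_N\Delta_N/N=\sup_N\Delta_N/N$ exists in $[d,\infty]$, and $\Delta_N\ge Nd$. For each $v<a$, the probability $\mathbb P(X_N\le vN)$ decays exponentially in $N$.

*Proof.* A path on hops $1,\dots,n+n'$ with $\rho_1(t_1)\ge0$ has $\rho_{n+1}(t_{n+1})\ge t_n\ge X_n$. The last $n'$ hops are stationary and independent of $X_n$. So $X_{n+n'}$ stochastically dominates $X_n$ plus an independent copy of $X_{n'}$. Thus $\Delta_N$ is superadditive, and the first statement follows from Fekete's lemma.

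Choose $n$ with $\Delta_n>vn$. Then $X_N$ dominates a sum of $\lfloor N/n\rfloor$ independent copies of the nonnegative variable $X_n$. Chernoff's bound for the lower tail finishes the proof. ∎

**Theorem 1.** Under A1–A3, exactly one of the following holds.

- **(L)** $a\le b$, and $Nd\le\Delta_N\le Na$ for every $N$.
- **(E)** $a=\infty$, and there are $K,\theta>0$ such that
$$\mathbb P(\Delta_N(t)\le x)\le K(1+x)e^{-\theta N}\quad\text{for all }N\ge1,\ x\ge0. \tag{5}$$

Case (E) holds as soon as $\Delta_n>nb$ for one $n$. In particular it holds if $\alpha d>1$.

*Proof.* If $a\le b$, Lemma 1 gives (L). Suppose $a>b$, and fix $v$ with $\max(b,0)<v<a$.

Let $e_j(u)$ be the end of the last up period of relay $j$ that begins at or before $u$. This function is nondecreasing. The variable $Z=e_j(u)-u$ is exponential with rate $\alpha$ if the relay is up at $u$. Otherwise it is minus the elapsed repair time. Hence $\mathbb EZ=b$, and $Z^+$ has an exponential moment.

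Consider a path with $\rho_1(t_1)\in[0,1]$. A transfer lies within one up period of its receiver, so $\kappa_1(t_1)\le e_1(1)$. By (3), $t_2<e_1(1)$, and so $\kappa_2(t_2)\le e_2(e_1(1))$. Continuing,
$$X_N\le t_N\le e_N\circ\dots\circ e_1(1)=1+Z_1+\dots+Z_N. \tag{6}$$
The $Z_j$ are i.i.d. copies of $Z$, because the hops are independent and stationary. The probability that such a path exists is therefore at most
$$\mathbb P(X_N\le vN)+\mathbb P(1+Z_1+\dots+Z_N>vN)\le Ke^{-\theta N},$$
by Lemma 1 and Chernoff's bound.

The event $X_N\le x$ requires a path with $\rho_1(t_1)\in[0,x]$. A union bound over unit intervals, together with (4), gives (5). In turn, (5) forces $a=\infty$. The last claims follow from $a\ge\Delta_n/n$ and $b\le1/\alpha$. ∎

**Corollary 1.** If $\alpha^2\mathbb ER^2>1$, then (5) holds for every protocol and any transfer times, even zero.

*Proof.* A delivered copy entered the relays at times $t_1\le\dots\le t_N$. Relay $j$ was up at $t_j$ and did not crash before $t_{j+1}$. If $t_1\in[0,1]$, the upper bound on $t_N$ in (6) holds as before.

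Also $t_N\ge f_N\circ\dots\circ f_1(0)$, where $f_j(u)$ is the first time at or after $u$ when relay $j$ is up. This is a sum of $N$ i.i.d. nonnegative terms of mean $\alpha\mathbb ER^2/(2+2\alpha r)$. That mean exceeds $b$ when $\alpha^2\mathbb ER^2>1$. The same two Chernoff bounds and the same union bound apply. ∎

### B. The linear phase

We now build paths across arbitrarily many hops. Assume $d<\infty$.

For one hop, let $W(u)$ be the time from $u$ to the first reception $t>u$ with $\rho(t)\ge u$. Let $\mathbb P_0$ be the law of a hop started at a reception at time $0$, and define
$$F(x)=\sup_{u\ge0}\mathbb P_0(W(u)>x),\qquad \bar d=\sup_{u\ge0}\mathbb E_0W(u).$$

**Lemma 2.** $\bar d\le\int_0^\infty F(x)\,dx\le12d$.

*Proof.* The first inequality is immediate. Let $O(u)$ be the time from $u$ to the next reception, and let $U$ be the renewal measure, including its atom at $0$. Lorden's inequality [19] states that $\mathbb E_0O(u)\le\mathbb EG^2/m$, which is at most $2d$. By Wald's identity, $U[0,d]\le3d/m$. The same bound holds for every interval of length $d$.

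For $x\ge d$ it follows that
$$\mathbb P_0(O(u)>x)=\int_{[0,u]}\mathbb P(G>u-y+x)\,U(dy)\le\frac{3d}{m}\sum_{k\ge0}\mathbb P(G>x+kd)\le\frac3m\int_{x-d}^\infty\mathbb P(G>y)\,dy .$$
So $\sup_u\mathbb P_0(O(u)>x)$ has integral at most $d+3d$.

Finally, $W(u)$ is at most $O(u)$ plus the following gap. Hence $F(x)\le\sup_u\mathbb P_0(O(u)>x/2)+\mathbb P(G>x/2)$. Since $m\le2d$, the integral of $F$ is at most $8d+2m\le12d$. ∎

**Definition 2.** A *tube* of length $n$, width $w$ and slope $s$ consists of the windows $(\ell_j,\ell_j+w]$ for $j=i,\dots,i+n$, where $\ell_j=\ell_i+s(j-i)$. It is *crossed* if some path has $t_j$ in the $j$th window for every $j$.

Let $\mathbb P_\sigma$ be the law of independent hops, with hop $j$ started at a reception at time $\sigma_j$. Let $q(n,w,s)$ be the supremum of $\mathbb P_\sigma(\text{the tube is not crossed})$ over all $\sigma$ with $\sigma_j\le\ell_j$ for all $j$.

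Taking this supremum removes the need for any mixing assumption on the hops.

**Lemma 3.** If $\bar d\le s\le w/2$, then for every $x>0$,
$$q(n,w,s)\le(n+1)F(x)+\frac{16(n+1)x\bar d}{w^2}+2\alpha ns. \tag{7}$$

*Proof.* Put $u_i=\ell_i$, and $u_j=\max(t_{j-1},\ell_j)$ for $j>i$. Let $t_j=u_j+W_j$, where $W_j$ is the wait $W(u_j)$ at hop $j$. Given the earlier hops, $W_j$ has tail at most $F$ and mean at most $\bar d$. The first condition in (3) holds by construction.

The deviations $Y_j=t_j-\ell_j>0$ satisfy $Y_i=W_i$ and $Y_j=(Y_{j-1}-s)^++W_j$. Hence
$$Y_j=s+\max_{i\le l\le j}\sum_{h=l}^j(W_h-s).$$
Let $M_j$ be the martingale whose increments are the variables $\min(W_j,x)$, centered conditionally on the earlier hops. Its final variance is at most $(n+1)x\bar d$.

If all $W_j\le x$ and $\max_j|M_j|\le w/4$, then $Y_j\le s+w/2\le w$ for all $j$. The union bound and the $L^2$ maximal inequality give the first two terms of (7).

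Hop $j$ regenerates at $t_j$. So $\kappa_j(t_j)-t_j$ is exponential with rate $\alpha$ and independent of $t_{j+1}-t_j$. Since $t_{j+1}-t_j\le s+W_{j+1}$, the second condition in (3) fails at hop $j$ with probability at most $\alpha(s+\bar d)\le2\alpha s$. ∎

**Lemma 4.** Let $n$ be even, $n'\in\{n,2n,4n,8n,16n\}$, and $s\le w$. With $\hat q=\max_\pm q(n,w,s\pm2w/n)$,
$$q(n',8w,s)\le(32\hat q)^2+(n'+1)F(w). \tag{8}$$

*Proof.* **Crossing paths can be joined.** Let $P$ and $Q$ be paths whose order reverses between hops $j$ and $j+1$. The functions $\rho=\rho_{j+1}$ and $\kappa=\kappa_j$ are nondecreasing.

- If $P_j\le Q_j$ and $P_{j+1}\ge Q_{j+1}$, then $P_j\le Q_j\le\rho(Q_{j+1})$ and $Q_{j+1}\le P_{j+1}<\kappa(P_j)$.
- If $P_j\ge Q_j$ and $P_{j+1}\le Q_{j+1}$, then $P_j\le\rho(P_{j+1})\le\rho(Q_{j+1})$ and $Q_{j+1}<\kappa(Q_j)\le\kappa(P_j)$.

In both cases, following $P$ up to hop $j$ and $Q$ afterwards gives a path.

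**A chain of small tubes.** Take a tube of length $n'$ and width $8w$, with lower boundary $\ell_j$ and first hop $i$. Measure heights from $\ell_j$. For $h=0,\dots,2n'/n-2$, place a tube of length $n$ and width $w$ starting at hop $i+hn/2$. Its lower boundary rises linearly from height $0$ to $2w$ if $h$ is even, and falls from $2w$ to $0$ if $h$ is odd.

These tubes have slopes $s\pm2w/n$, lie at heights in $(0,3w]$, and number fewer than $32$. Two consecutive tubes overlap over $n/2$ steps. At the two ends of the overlap their windows are disjoint and in opposite order. Their crossings can therefore be joined inside the overlap. Successive overlaps share no step, so if every small tube is crossed, the large one is too.

**Two attempts.** Call this the lower chain, and obtain the upper chain by translating it by $5w$. The lower chain fails with probability at most $32\hat q$. Since $s\le w$, its failure is determined by the history of each hop $j$ up to time $\ell_j+4w$.

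Let $\sigma'_j$ be the first reception of hop $j$ after $\ell_j+4w$. Outside an event of probability $(n'+1)F(w)$, we have $\sigma'_j\le\ell_j+5w$ for all $j$. Given the histories up to the times $\sigma'_j$, the hops continue with law $\mathbb P_{\sigma'}$. So when all these inequalities hold, the upper chain fails with conditional probability at most $32\hat q$. The large tube is crossed unless both chains fail, which proves (8). ∎

**Lemma 5.** Suppose that $0<\eta\le12$ and that $x$ satisfies
$$x\ge2^{26}d,\qquad \int_{x/2}^\infty F\le\eta d,\qquad \alpha x\le2^{-24}\eta .$$
Then $a\le\bar d+2^{24}\sqrt\eta\,d$.

*Proof.* Put $p=2^{-11}$ and $\beta=2^{-13}$.

**Scales.** Let $w_0=16x/\sqrt\eta\ge4x$. Choose an even integer $n_0\ge2$ with
$$\frac{x}{2^{17}\eta d}\le n_0\le\frac{x}{2^{16}\eta d}.$$
Since $F$ is nonincreasing, $F(x)\le2\eta d/x$. Hence $n_0F(w_0)\le\beta$.

Set $w_k=8^kw_0$. Let $n_{k+1}$ be the largest of $n_k,2n_k,4n_k,8n_k,16n_k$ for which $n_{k+1}F(w_k)\le\beta$. The choice $n_k$ is always admissible, by induction and the monotonicity of $F$.

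Write $\delta_k=w_k/n_k$. Either $n_{k+1}=16n_k$ or $2n_{k+1}F(w_k)>\beta$. In both cases
$$\delta_{k+1}\le\tfrac12\delta_k+\frac{16}{\beta}\,w_kF(w_k).$$
Moreover $\sum_kw_kF(w_k)\le\frac87\int_{w_0/8}^\infty F\le\frac87\eta d$, and $\delta_0\le2^{21}\sqrt\eta\,d$. Summing the recursion gives
$$H:=\sum_{k\ge0}2\delta_k\le4\delta_0+2^{20}\eta d\le2^{24}\sqrt\eta\,d. \tag{9}$$

**The first scale.** Let $v=\bar d+H$. Every $s$ with $|s-v|\le H$ satisfies
$$\bar d\le s\le 12d+2^{25}\sqrt{12}\,d\le2^{27}d\le w_0/2.$$
For $(n,w)=(n_0,w_0)$, the three terms of (7) are at most $2^{-14}$, $2^{-15}$ and $2^{12}\alpha x/\eta\le2^{-12}$. Thus $q(n_0,w_0,s)\le p$ for all these slopes.

**Induction.** We have $(32p)^2+2\beta=p$. By Lemma 4 and induction on $k$,
$$q(n_k,w_k,s)\le p\qquad\text{whenever }|s-v|\le\sum_{l\ge k}2\delta_l .$$
In particular, $q(n_k,w_k,v)\le p$ for every $k$.

**Conclusion.** In the stationary system, condition on the first reception of each hop after time $0$. Translate the tube far enough into the future that these receptions precede it with probability arbitrarily close to one. Its crossing probability is unchanged by translation, so it is at least $1-p$.

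Take $\ell_i=0$ and delete the first hop of a crossing. The remaining path has $n_k$ hops and a positive first read time. Hence
$$\mathbb P\big(X_{n_k}\le(v+\delta_k)n_k\big)\ge1-p.$$
By (9), $\delta_k\to0$, and so $n_k\to\infty$. Lemma 1 now rules out $a>v$. ∎

**Theorem 2.** Let $c=2^{-47}$. Under A1–A3, if $\alpha d\le c$, then (L) holds and $a\le2^{26}d$. Whenever (L) holds,
$$Nd\le\Delta_N\le Nd/c\qquad\text{for all }N.$$

*Proof.* Suppose $\alpha d\le c$. By Lemma 2, Lemma 5 applies with $\eta=12$ and $x=2^{26}d$. It gives $a\le2^{26}d<\infty$, so (L) holds by Theorem 1. If instead (L) holds with $\alpha d>c$, then $a\le1/\alpha<d/c$. ∎

**Corollary 2.** Fix the laws of $S$ and $R$, both of finite mean. If $\mathbb ER^2<\infty$, then (L) holds for all sufficiently small $\alpha$. If $\mathbb ER^2=\infty$, then (5) holds for every $\alpha>0$ and every protocol.

*Proof.* The second statement follows from Corollary 1. For the first, it suffices to show that $\alpha d\to0$ as $\alpha\to0$.

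Let $\xi$ be a unit exponential variable. One transfer attempt, including any repair, lasts $A=\min(S,\xi/\alpha)+R\,\mathbf 1\{\xi\le\alpha S\}$. It succeeds with probability $\pi=\mathbb Ee^{-\alpha S}\to1$. Conditioning on the first attempt gives
$$m=\mathbb EA/\pi\to\mathbb ES,\qquad \pi\,\mathbb EG^2\le\mathbb EA^2+2m\,\mathbb EA.$$
By dominated convergence, $\alpha\mathbb EA^2\le2\mathbb E[S\min(\alpha S,\xi)]+2\alpha\mathbb ER^2\to0$. Now use (1) and $\mathbb EL\le m$. ∎

## IV. AAoI with Exponential Service Times

Let $S$ be exponential with rate $\mu$, and take $\rho_j(t)=t$. By memorylessness, this corresponds to restarting a transfer whenever the sender obtains a fresher update. The repair law remains general.

From any moment at which a relay is up, the time to its next reception is distributed as $G$, with mean $m=(1+\alpha r)/\mu$. Adding the mean stationary residual repair time gives
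$$d=\frac{1+\alpha r}{\mu}+\frac{\alpha\,\mathbb ER^2}{2(1+\alpha r)}. \tag{10}$$

**Theorem 3.** Fix $\alpha$ and the law of $R$.

1. At every time, the age under any protocol is stochastically at least the age under the refresh protocol.
2. There is $\mu_c\in[\alpha,\infty]$ such that (E) holds for $\mu<\mu_c$ and (L) holds for every finite $\mu\ge\mu_c$. If $\mu_c<\infty$, then $a(\mu_c)\le1/\alpha$, while $a(\mu)=\infty$ for all $\mu<\mu_c$.
3. If $\alpha^2\mathbb ER^2\ge1$, then $\mu_c=\infty$. Otherwise
$$\mu_c\ge\frac{\alpha(1+\alpha r)^2}{1-\alpha^2\mathbb ER^2}.$$
If $\alpha^2\mathbb ER^2\le c$, then $\mu_c\le4\alpha/c$.

*Proof.* 1) We use the coupling of [3]. Give each link a Poisson clock of rate $\mu$, and let a transfer in progress complete at the next tick. The receptions of hop $j$ are the ticks during its up periods. Under any protocol, a delivered copy has traveled along a path, and its timestamp is at most $t_1$. The refresh protocol attains the largest such $t_1$.

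2) Realize each clock as the points of height at most $\mu$ in a unit Poisson process on $\mathbb R\times(0,\infty)$. Then $X_N(\mu)$ is nonincreasing in $\mu$. If $\mu_k\downarrow\mu>0$, the clocks for $\mu_k$ and $\mu$ eventually agree on any bounded interval. So $X_N(\mu_k)\uparrow X_N(\mu)$, and hence $\Delta_N(\mu_k)\uparrow\Delta_N(\mu)$.

By Theorem 1, the linear phase is the set $\{\mu:\Delta_N(\mu)\le Nb\text{ for all }N\}$, and $b$ does not depend on $\mu$. This set is therefore closed upwards and closed under decreasing limits. It lies in $[\alpha,\infty)$, because $1/\mu\le d\le b\le1/\alpha$ on it.

3) By (2) and (10), the condition $d\le b$ reads
$$\alpha(1+\alpha r)^2/\mu+\alpha^2\mathbb ER^2\le1 .$$
This gives the first two claims. If $\alpha^2\mathbb ER^2\le c$, then $\alpha r\le1$. For $\mu\ge4\alpha/c$, (10) then gives $\alpha d\le c$, and Theorem 2 applies. ∎

Far inside the linear phase, erasures cost a vanishing fraction of the age.

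**Theorem 4.** Let $R=rR_0$, where $R_0$ has a fixed law with mean one and finite variance. As $\alpha d\to0$,
$$\sup_N\Big|\frac{\Delta_N}{Nd}-1\Big|\to0,$$
uniformly in $\alpha$, $\mu$ and $r$.

*Proof.* By (10), $\alpha d\to0$ forces $\alpha r\to0$. Crashes occur with intensity at most $\alpha$. So under $\mathbb P_0$, the residual repair time at any $u\ge0$ exceeds $y$ with probability at most $\alpha\mathbb E(R-y)^+$. The wait $W(u)$ is this residual plus a copy of $G$. Therefore
$$\bar d\le m+\alpha\mathbb ER^2/2\le(1+\alpha r)d,\qquad F(y)\le\alpha\mathbb E(R-y/2)^++\mathbb P(G>y/2).$$
Using $\mathbb E(G-x/4)^+\le\mathbb EG^2/x=2md/x\le2d^2/x$ and (10), we obtain
$$\frac1d\int_{x/2}^\infty F\le2(1+\alpha r)\,\frac{\mathbb E[R_0^2;\,R_0>x/(4r)]}{\mathbb ER_0^2}+\frac{4d}{x}.$$

Fix $\eta\in(0,1)$ and set $x=2^{-24}\eta/\alpha$. Then $d/x\to0$ and $r/x\to0$, so the hypotheses of Lemma 5 eventually hold. It follows that $1\le\Delta_N/(Nd)\le1+\alpha r+2^{24}\sqrt\eta$ for all $N$. Since $\eta$ is arbitrary, the claim follows. ∎

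The linear phase is lost if failures are network-wide or if replication is bounded.

**Theorem 5.**

1. Suppose that all relays share one up/down process. Then the minimum AAoI over all protocols is
$$\Big(\frac1\alpha+r\Big)\Big[\Big(1+\frac\alpha\mu\Big)^N-1\Big]+\frac{\alpha\,\mathbb ER^2}{2(1+\alpha r)}. \tag{11}$$
2. Suppose that relays fail independently, and that a protocol never keeps the same update at more than $k$ relays at once. Then its mean age at every time is at least
$$\frac1{2\mu}\Big[1-\Big(\frac{\alpha}{\alpha+\mu}\Big)^k\Big]^{-(N-1)}. \tag{12}$$

*Proof.* 1) Identity (4) and the coupling of Theorem 3 remain valid. The time $X_N$ begins with the residual repair, whose mean is the last term of (11). After that, $N$ successive transfers must finish within one up period.

Each attempt succeeds with probability $\pi=(\mu/(\alpha+\mu))^N$. Its mean duration, including the repair after a failure, is $(1-\pi)(1/\alpha+r)$. Dividing by $\pi$ gives the first term.

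2) Follow the copies descended from one transfer into node $1$. When they first reach a node $j<N$, at most $k$ relays hold them. Each holder crashes at rate $\alpha$ and completes a transfer at rate at most $\mu$. With conditional probability at least $(\alpha/(\alpha+\mu))^k$, all copies therefore vanish before any of them is forwarded.

Thus node $N$ is reached with probability at most $\pi_k=[1-(\alpha/(\alpha+\mu))^k]^{N-1}$. Transfers into node $1$ occur at rate at most $\mu$, so $\mathbb P(\Delta_N(t)\le x)\le\mu\pi_kx$. Integrating the complementary bound over $0\le x\le1/(\mu\pi_k)$ gives (12). ∎

The case $k=1$ covers every queueing discipline that deletes a packet after forwarding it. By (12), even polynomial age requires $k\ge(1-o(1))\log N/\log(1+\mu/\alpha)$ copies.

## V. Numerical Results and Discussions

The values below are evaluations of the formulas above, not simulations. As in the experiments of [8], take exponential service and repair with $\mu=1$ and $r=1$. Then $d=1+\alpha+\alpha/(1+\alpha)$ and $b=(1-\alpha)/\alpha$.

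| $\alpha$ | $d$ | $b$ | Conclusion |
|---|---|---|---|
| 0.1 | 1.191 | 9.000 | $\Delta_N\le9N$ for all $N$, or (E) |
| 0.3 | 1.531 | 2.333 | $\Delta_N\le7N/3$ for all $N$, or (E) |
| 0.4 | 1.686 | 1.500 | (E) for every protocol |
| 0.5 | 1.833 | 1.000 | (E) for every protocol |
| 0.9 | 2.374 | 0.111 | (E) for every protocol |

The one-hop test $d>b$ is met for all $\alpha\ge0.38$. In particular, the failure rate $\alpha=0.5$ used for four nodes in [8] lies in the exponential phase once crashes erase data. For exponential repair in general, Corollary 1 shows that no link speed gives linear age when the availability $1/(1+\alpha r)$ is below $2-\sqrt2\approx0.586$.

For $\alpha=0.1$ and $N=100$, the benchmark without erasures is $Nd\approx119$. By (12), every store-and-forward discipline has mean age above $6200$. By (11), network-wide crashes give about $1.5\times10^5$ under the best protocol.

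The constant $c$ in Theorem 2 has not been optimized, and it is too small to certify a practical design. Its role is to show that one dimensionless number governs the phase for all service and repair laws. In the classical case of exponential service and instantaneous repair, $\alpha d<1/4$ already suffices for survival [10].

## VI. Conclusion

On a line of independent, identical relays that lose their memory when they crash, the refresh protocol has either linear or at least exponential AAoI. The boundary lies where the one-hop age is comparable to the mean time to failure, with absolute constants valid for all service laws and all repair laws of finite mean. For exponential service this boundary limits every protocol. Approaching it gives no warning in the form of a diverging age per hop, since that quantity never exceeds $1/\alpha$ in the linear phase.

Three questions remain open here: the best distribution-free value of $c$, whether Theorem 4 holds uniformly over all service and repair laws, and the optimal protocol for non-exponential service.
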